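\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\fav}{f_{\mathrm{av}}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Stability of Slow-Fast Nonlinear Dynamics:\\
A Short Proof for the Non-Periodic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Tran, Liberzon, and Shim on
semi-global exponential stability of nonlinear systems driven by a slow input and
a sufficiently fast, non-periodic input. The theorem assumes a common equilibrium,
a uniform general average, a Lyapunov function of quadratic type for the frozen
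average system, and a bound on the total variation of the slow input, which may
jump. Our proof stays in the original coordinates. It applies the Mean Value
Theorem to the logarithm of the Lyapunov function across a short time window, and
averages the dynamics at the intermediate point so obtained. One inequality then
covers both flows and jumps. The admissible total variation is unchanged, a $C^1$
vector field suffices, and the decay rate and overshoot are explicit and
independent of the radius of the ball of initial states.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note concerns the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u_s(t),u_f(t/\e)),
\end{equation}
with state $x\in\RR^n$, slow input $u_s\in\RR^m$, fast input $u_f\in\RR^l$, and
time-scale parameter $\e>0$. Suppose that the origin is an equilibrium for all
input values, and that averaging over $u_f$ gives an exponentially stable system
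for each constant $u_s$. Under the conditions recalled in Section~\ref{sec:main},
\citet{TLS} show that~\eqref{eq:sys} is semi-globally exponentially stable for
small $\e$, even if $u_s$ jumps and $u_f$ is not periodic. Their theorem extends
the periodic result of \citet{LS}. Slowness is measured by total variation, as
in~\citet{Gao}.

The difficulty is that a Lyapunov function $V$ of the average system need not
decrease along~\eqref{eq:sys}. Three established ways of dealing with this are
relevant here (see also Table~\ref{tab:lit}):
\begin{itemize}
\item \emph{Change the state.} A near-identity transformation
turns~\eqref{eq:sys} into a perturbation of its average
\citep[Chapter~10]{Khalil}. This is the route of \citet{TLS}, whose proof is the
only one of their theorem that we know. The transformation has to be built and
inverted. Since it depends on $u_s$, the new state jumps, and flows and jumps
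need separate perturbation estimates.
\item \emph{Change the Lyapunov function.} \citet{MMQ} use integrals of the fast
terms to construct strict Lyapunov functions for rapidly varying systems.
\item \emph{Sample the Lyapunov function.} \citet{AP98,AP99} observe that a
decrease along a sequence of times is enough, and derive averaging results from
this. \citet{PA02} treat partial averaging, in which the average system remains
time-varying. For linear systems, \citet[Lemma~3.3]{SBR} obtain the sampled
decrease by comparing the true and averaged transition matrices.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{The closest earlier proofs of exponential stability.\label{tab:lit}}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Work} & \textbf{Setting} & \textbf{Method}\\
\hline\hline
\citet{PA02} & nonlinear, local & sampled $V$\\\hline
\citet{SBR} & linear, periodic fast part & sampled $V$, transition matrices\\\hline
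\citet{TLS} & \eqref{eq:sys} with jumps, semi-global & change of coordinates\\\hline
This note & \eqref{eq:sys} with jumps, semi-global & sampled $\ln V$, mean value point\\\hline
\end{tabular}
\end{table}

We take the idea of sampling from Aeyels and Peuteman. Deducing stability from a
one-step error bound is also familiar from sampled-data control \citep{NTK}. What
we add is the choice of the point at which the dynamics are frozen. By the Mean
Value Theorem, the increment of $\ln V(x,u_s)$ across a window is given exactly by
its gradient at one intermediate point, whether or not $u_s$ jumps in the window.
We average $f$ at that same point, where the Lyapunov inequalities apply as they
stand. This requires no transformed state, no auxiliary trajectory, and no
averaging or stability theorem from the literature.

\emph{Notations:} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for
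the operator norm. The letters $u$ and $w$ stand for values of $u_s$ and $u_f$.
Subscripts $x$ and $u$ denote partial derivatives.

\section{Main Result}\label{sec:main}
The hypotheses below are those of \citet{TLS}, with the same numbering and with
the parts that we do not need left out (see Remark~\ref{rem:strength}).

\begin{assumption}[Vector field]\label{ass:f}
The map $f$ is $C^1$, and $f(0,u,w)=0$ for all $u,w$.
\end{assumption}

\begin{assumption}[Fast input]\label{ass:fast}
The signal $u_f$ takes values in a compact set $U$, and each bounded interval
contains only finitely many of its discontinuities. There is a $C^1$ map $\fav$
for which $h(x,u,w):=f(x,u,w)-\fav(x,u)$ has the following property. Each compact
$D\subset\RR^n\times\RR^m$ admits a continuous function $\sigma_D$ on $[0,\infty)$,
strictly decreasing to $0$, such that
\begin{equation}\label{eq:sigma}
\frac1T\left|\int_t^{t+T}h(x,u,u_f(\tau))\,d\tau\right|\le\sigma_D(T),
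\qquad (x,u)\in D,\ t\ge0,\ T>0.
\end{equation}
\end{assumption}
Thus $\fav$ is the time average of $f$, and both $\fav$ and $h$ vanish at $x=0$.

\begin{assumption}[Jacobian]\label{ass:jac}
The bound~\eqref{eq:sigma} also holds, in operator norm, for $h_x$.
\end{assumption}

\begin{assumption}[Average system]\label{ass:V}
The values of $u_s$ lie in a compact convex set $\Gamma$. There are a $C^1$
function $V:\RR^n\times\RR^m\to\RR$ and constants $c_1,\dots,c_5>0$ such that, on
$\RR^n\times\Gamma$,
\begin{gather}
c_1|x|^2\le V\le c_2|x|^2,\label{eq:V1}\\
V_x\fav\le-c_3|x|^2,\qquad |V_u|\le c_4|x|^2,\qquad |V_x|\le c_5|x|.\label{eq:V2}
\end{gather}
\end{assumption}

\begin{assumption}[Slow input]\label{ass:slow}
The signal $u_s$ is c\`adl\`ag, with finitely many jumps in each bounded interval.
Between jumps it is $C^1$ and $|\dot u_s|$ is Riemann integrable.
\end{assumption}

\begin{definition}[Total variation \citep{Gao}]
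For $0\le t_1\le t_2$, let
\[
\int_{t_1}^{t_2}\|du_s\|:=\int_{t_1}^{t_2}|\dot u_s(t)|\,dt
+\sum_{t_1<t\le t_2}|u_s(t)-u_s(t^-)|.
\]
\end{definition}
We use only two properties of this quantity: it is additive over adjacent
intervals, and it bounds $|u_s(\tau)-u_s(\tau')|$ for $\tau,\tau'\in[t_1,t_2]$. Set
\[
a:=c_3/c_2,\qquad b:=c_4/c_1,\qquad c:=c_5/c_1 .
\]

\begin{theorem}[Stability of system~\eqref{eq:sys}]\label{thm}
Let Assumptions~\ref{ass:f}--\ref{ass:slow} hold. Suppose that, for some
$0\le\mu<a/b$ and $\alpha\ge0$,
\begin{equation}\label{eq:tv}
\int_{t_1}^{t_2}\|du_s\|\le\mu(t_2-t_1)+\alpha,\qquad 0\le t_1\le t_2 .
\end{equation}
Fix any $0<\lambda<(a-b\mu)/2$ and any $\rho>\sqrt{c_2/c_1}\,e^{b\alpha/2}$. Then
each $R>0$ admits an $\e^\star>0$ such that, whenever $0<\e<\e^\star$ and
$|x(0)|\le R$, the solution of~\eqref{eq:sys} exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:goal}
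|x(t)|\le\rho e^{-\lambda t}|x(0)| .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:strength}
Since $a/b=c_1c_3/(c_2c_4)$, Theorem~\ref{thm} contains
\citet[Theorem~1]{TLS}. That statement assumes in addition that $f_x$ and $f_u$ are
$C^1$ in $x$ and that $h_u$ satisfies~\eqref{eq:sigma}, and it allows $\rho$ and
$\lambda$ to depend on $R$.
\end{remark}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}
We choose a window length, bound the increment of $W:=\ln V$ across one window,
and sum. Dividing~\eqref{eq:V2} by $V$ and using~\eqref{eq:V1} gives, for $x\ne0$
and $u\in\Gamma$,
\begin{equation}\label{eq:W}
W_x\fav\le-a,\qquad |W_u|\le b,\qquad |W_x|\le c/|x| .
\end{equation}

\subsection{Choice of Constants}
Take $\eta\in(0,1]$ so small that
\begin{equation}\label{eq:eta}
a-3c\eta-(b+c\eta)\mu\ge2\lambda,\qquad
(1+\eta)e^{\lambda\eta}\sqrt{c_2/c_1}\,e^{(b+c\eta)\alpha/2}<\rho .
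\end{equation}
This is possible because both inequalities are strict at $\eta=0$. Let
$B:=\{x:|x|\le\rho R\}$ and $D:=B\times\Gamma$.

On the compact set $D\times U$, the Jacobian $f_x$ has norm at most some $N$. By
uniform continuity, there is $d>0$ such that $f_x$ changes by at most $\eta$ when
$u$ changes by at most $d$. With $L:=\max\{1,N,2N/d\}$, we therefore have
$\|f_x(x,u,w)-f_x(x,q,w)\|\le\eta+L|u-q|$ there. As $f(0,\cdot,\cdot)=0$,
integration of $f_x$ along the segments $[p,x]$ and $[0,p]$ gives
\begin{equation}\label{eq:lip}
|f(x,u,w)-f(p,q,w)|\le L|x-p|+(\eta+L|u-q|)\,|p|
\end{equation}
for $(x,u),(p,q)\in D$ and $w\in U$. In particular, $|f(x,u,w)|\le L|x|$.

Let $\delta:=\eta/(2L^2)$, choose $\e^\star>0$ with
$\sigma_D(\delta/\e^\star)\le\eta$, and let $0<\e<\e^\star$. Since
$h(p,q,w)=\int_0^1h_x(\theta p,q,w)\,p\,d\theta$, Assumption~\ref{ass:jac} with
$T=\delta/\e$ gives
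\begin{equation}\label{eq:avg}
\left|\int_t^{t+\delta}h(p,q,u_f(\tau/\e))\,d\tau\right|\le\eta\delta|p|,
\qquad (p,q)\in D,\ t\ge0 .
\end{equation}

The right-hand side of~\eqref{eq:sys} is measurable in $t$ and locally Lipschitz in
$x$, uniformly in $t$. Solutions are thus unique and can be continued while they
stay in $B$. We may assume that $0<|x(0)|\le R$, so that $x(t)$ never vanishes.

\subsection{Increment Across One Window}
Let $I=[t_1,t_2]$ be an interval of length at most $\delta$ on which the solution
lies in $B$. Put $v:=\int_{t_1}^{t_2}\|du_s\|$ and $M:=\max_I|x|$. Let $(p,q)$ be
any point of the segment from $(x(t_1),u_s(t_1))$ to $(x(t_2),u_s(t_2))$; it lies
in $D$ by convexity. For $\tau\in I$, the state $x(\tau)$ is within $L\delta M$ of
both $x(t_1)$ and $x(t_2)$, hence of $p$. Likewise, $u_s(\tau)$ is within $v$ of
$q$. As $L\delta\le1/2$, we get $M\le|p|+M/2$, that is, $M\le2|p|$. Consequently,
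\begin{equation}\label{eq:near}
|x(\tau)-p|\le2L\delta|p|=\frac{\eta}{L}|p|,\qquad |u_s(\tau)-q|\le v,
\qquad \tau\in I .
\end{equation}
In particular $p\neq0$, so $W$ is $C^1$ along the segment.

Now let $I$ have length exactly $\delta$, and let $\Delta$ denote the increment
from $t_1$ to $t_2$ along the solution. By the Mean Value Theorem, the segment
contains a point $(p,q)$ with
\begin{equation}\label{eq:mvt}
\Delta W=W_x(p,q)\,\Delta x+W_u(p,q)\,\Delta u_s .
\end{equation}
Freeze the dynamics at this point:
\begin{multline*}
\Delta x-\delta\fav(p,q)
=\int_I\big[f(x(\tau),u_s(\tau),u_f(\tau/\e))-f(p,q,u_f(\tau/\e))\big]\,d\tau\\
+\int_I h(p,q,u_f(\tau/\e))\,d\tau .
\end{multline*}
By~\eqref{eq:lip} and~\eqref{eq:near}, the first integrand has norm at most
$(2\eta+Lv)|p|$. With~\eqref{eq:avg} and $L\delta\le\eta$, this yields
\[
|\Delta x-\delta\fav(p,q)|\le\eta(3\delta+v)|p| .
\]
Substituting in~\eqref{eq:mvt}, and using~\eqref{eq:W} at $(p,q)$ together with
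$|\Delta u_s|\le v$, we obtain
\begin{equation}\label{eq:step}
\Delta W\le-a\delta+bv+c\eta(3\delta+v).
\end{equation}

\subsection{Summation and Stability}
Suppose that the solution lies in $B$ on $[0,t]$, and let
$k:=\lfloor t/\delta\rfloor$. Sum~\eqref{eq:step} over the first $k$ windows.
By~\eqref{eq:tv} and~\eqref{eq:eta},
\[
\ln\frac{V(x(k\delta),u_s(k\delta))}{V(x(0),u_s(0))}
\le-(a-3c\eta)k\delta+(b+c\eta)(\mu k\delta+\alpha)
\le-2\lambda k\delta+(b+c\eta)\alpha .
\]
On the remaining interval $[k\delta,t]$, \eqref{eq:near} with $p=x(k\delta)$ gives
$|x(t)|\le(1+\eta)|x(k\delta)|$. Since $k\delta\ge t-\eta$, it follows
from~\eqref{eq:V1} and~\eqref{eq:eta} that
\[
|x(t)|\le(1+\eta)\sqrt{c_2/c_1}\,e^{(b+c\eta)\alpha/2}e^{-\lambda(t-\eta)}|x(0)|
<\rho e^{-\lambda t}|x(0)|\le\rho R .
\]
The solution starts in the interior of $B$, because $\rho>1$, and the strict
inequality rules out a first time at which it meets the boundary. Hence it exists
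and stays in $B$ for all $t\ge0$, and~\eqref{eq:goal} holds. \qed

\begin{remark}
Two features account for the brevity of this proof.
\begin{itemize}
\item The Mean Value Theorem is applied on a straight segment in $(x,u)$, so it
does not matter how $u_s$ moves between the endpoints. The single
inequality~\eqref{eq:step} replaces the following steps of \citet{TLS}: the
discounted integral of $h$ and its three class-$\mathcal K$ bounds, the inversion
of the transformation, the transformed dynamics, the separate flow and jump
estimates, and the return to the original state.
\item The gradient $W_x$ and the field $\fav$ are evaluated at the same point.
Differentiating $V$ along the solution and freezing at $t_1$ would instead require
comparing $V_x$ at two points with error a small multiple of $|x|$, uniformly near
the origin. Assumption~\ref{ass:V} contains no such bound.
\end{itemize}
\end{remark}

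\begin{remark}\label{rem:local}
The inequalities of Assumption~\ref{ass:V} enter only through~\eqref{eq:V1}
and~\eqref{eq:W} on $B\times\Gamma$. For given $R$ and $\rho$, the theorem
therefore holds with any positive constants $c_1,c_2,a,b,c$ for which these two
displays are valid when $0<|x|\le\rho R$ and $u\in\Gamma$.
\end{remark}

\section{Illustration: Switched System}
The weaker smoothness requirement is useful for the four-mode planar system
simulated by \citet{TLS}. That system has the form~\eqref{eq:sys} with
\[
f(x,u,w)=\frac{(A(u)+wE(u))x}{1+|x|},\qquad
A(u)=\begin{pmatrix}-0.3&-\beta_{1-u}\\ \beta_u&-0.3\end{pmatrix},\qquad
\beta_u=\frac35+\frac{91}{15}u,
\]
where the matrix $E(u)$ is affine in $u$ and otherwise arbitrary. A
right-continuous switching signal $u_s\in\{0,1\}$ selects a pair of modes, and
$u_f\in\{-1,1\}$ selects a mode within the pair. The map $x\mapsto x/(1+|x|)$ is
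not twice differentiable at the origin, but it is $C^1$, so
Assumption~\ref{ass:f} holds.

Let $u_f$ switch finitely often on bounded intervals, and suppose that
$\frac1T\int_t^{t+T}u_f(\tau)\,d\tau\to0$ uniformly in $t$. By Weyl's
equidistribution theorem, the signal
$u_f(\tau)=\operatorname{sign}(\sin\tau+\sin(\sqrt5\,\tau))$ of that example
qualifies. Then $\fav=A(u)x/(1+|x|)$, and $h$ is linear in $w$, so
Assumptions~\ref{ass:fast} and~\ref{ass:jac} hold.

Take $\Gamma=[0,1]$ and $V(x,u)=\beta_ux_1^2+\beta_{1-u}x_2^2$, for which
$c_1=3/5$ and $c_2=20/3$. Direct computation gives
\[
W_x\fav=-\frac{3}{5(1+|x|)},\qquad |W_u|\le\frac{91}{9},\qquad
|W_x|\le\frac{200}{9|x|}.
\]
The decay rate is uniform only on bounded sets, so we use Remark~\ref{rem:local}.
Fix $R>0$, $\alpha\ge0$, $\rho>\frac{10}{3}e^{91\alpha/18}$, and
\[
0\le\mu<\frac{27}{455(1+\rho R)} .
\]
If $u_s$ switches at most $\mu(t_2-t_1)+\alpha$ times in every interval
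$(t_1,t_2]$, then~\eqref{eq:goal} holds for some $\lambda>0$, all sufficiently
small $\e$, and all $|x(0)|\le R$. This is a sufficient average dwell-time
condition; we do not claim that the parameter values simulated by \citet{TLS}
meet it.

\section{Conclusion}
The stability theorem of \citet{TLS} follows from one application of the Mean
Value Theorem per time window and a telescoping sum. The argument keeps their
total variation threshold, uses no second derivatives of $f$, and gives explicit
values of $\rho$ and $\lambda$. It relies on the common equilibrium, which makes
every error proportional to the size of the state. Moving equilibria are not
treated here.

\end{document}
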